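# Nonasymptotic Confidence Intervals for Direct Effects under Arbitrary Interference from Few Treatment Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonasymptotic confidence intervals for average treatment effects attain the effective sample size $n\pi$, where $\pi$ is the propensity score, when units do not interfere. We show that this assumption can be dropped if outcomes are bounded, treatment is reversible, and the same fixed potential outcomes can be measured repeatedly. After Bernoulli or complete randomization, an expected $O(\sqrt{n\pi\log(2/\alpha)})$ adaptively chosen treatment switches give a $(1-\alpha)$-confidence interval for the realized average direct effect that is valid under arbitrary, unknown interference. If interference happens to be absent, its expected length is at most that of the Hoeffding–Serfling interval, up to a factor $1+1/n$. Slightly more switches give a valid interval that, for nondegenerate populations without interference, is asymptotically the Wald interval with the true randomization variance. We prove that the square-root cost is optimal and that nonadaptive schedules need order $n\pi$ switches. For monotone interference, a new Chernoff inequality gives valid intervals from just two measurements of an irreversible Bernoulli rollout.

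## 1 Introduction

Randomization supports confidence statements that hold at every sample size. Consider $n$ units with outcomes in $[0,1]$, each treated with probability $\pi\le 1/2$. Sandoval et al. [20] constructed nonasymptotic $(1-\alpha)$-confidence intervals $C_n$ for the average treatment effect with

$$|C_n|\asymp\sqrt{\frac{\log(2/\alpha)}{n\pi}},\tag{1}$$

and showed that the effective sample size $n\pi$ is optimal. Freidling [13] sharpened the constants.

These guarantees assume that no unit's treatment affects another unit's outcome, and [20] asks what can be done under interference. Existing approaches to average effects restrict the interference. They confine it to known clusters [22], specify an exposure mapping [16], or limit its amount [21].

We ask whether the restriction can be replaced by a small amount of further experimentation. Suppose that the experimenter may switch some treatments and measure the outcomes again. Let $\psi(Z)$ be the average effect of a unit's own treatment when all other units keep their original assignments $Z$. We require

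$$\mathbb P\big(\psi(Z)\in C_n\big)\ge1-\alpha\quad\text{for every $n$ and every pattern of interference},\tag{2}$$

and we want the length (1) whenever interference is in fact absent.

The obvious method switches randomly chosen units one at a time and averages their individual effects. It needs order $n\pi$ switches, which amounts to running the experiment again. Our main result is that the optimal numbers of switches are

$$\asymp n\pi\ \ \text{for nonadaptive schedules}\qquad\text{and}\qquad\asymp\sqrt{n\pi\log(2/\alpha)}\ \ \text{for adaptive ones},\tag{3}$$

for $\alpha\le1/16$ and $n\pi/\log(2/\alpha)$ sufficiently large.

The adaptive method keeps or undoes each switch according to the outcomes that it reveals. Along the resulting path of allocations, the error of the Horvitz–Thompson estimator satisfies an exact exponential identity, whatever the interference. Theorem 3.1 turns this identity into a Hoeffding-style interval. Theorem 3.3 turns it into an interval that attains the central-limit constant when interference is absent. Theorem 3.5 shows that two measurements suffice under monotone interference. Theorem 4.1 gives the lower bounds in (3).

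## 2 Preliminaries

We work in the design-based setting with $n\ge2$ units.

**Assumption 2.1 (Bounded, repeatable outcomes).** The population consists of fixed functions $y_i:\{0,1\}^n\to[0,1]$, $i\in[n]$. Whenever allocation $z$ is in force, a measurement returns $(y_i(z))_{i\in[n]}$.

This assumption is in force throughout. It excludes carryover and drift between measurements, as in the noiseless staggered-rollout model of [11]. It places no restriction on interference.

Write $z^i$ for $z$ with coordinate $i$ flipped, $z^{ij}=(z^i)^j$, and $y_i^a(z)$ for the value of $y_i$ after setting $z_i=a$. Define

$$\psi_i(z)=y_i^1(z)-y_i^0(z),\qquad \psi(z)=\frac1n\sum_{i=1}^n\psi_i(z).$$

This is the assignment-conditional average treatment effect of [21]. There is *no interference* if every $y_i^a$ is constant, in which case $\psi$ is the usual sample average treatment effect.

### 2.1 Randomization procedures and protocols

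Fix $\pi\in(0,1/2]$ and $\alpha\in(0,1)$, and put

$$\nu=n\pi(1-\pi),\qquad\gamma=\log(2/\alpha).$$

The assignment $Z$ has law $\mu$. Under *Bernoulli randomization* its coordinates are independent Bernoulli$(\pi)$ variables. Under *complete randomization* it is uniform among allocations with $k=n\pi$ treated units.

Let $s_i(z)=2z_i-1$. Let $w_i(z)$ equal $1/(n\pi)$ if $z_i=1$ and $1/(n(1-\pi))$ otherwise. We use the midpoint-centered Horvitz–Thompson estimator [3, 13],

$$\widehat\psi(z)=\sum_i s_i(z)w_i(z)\{y_i(z)-\tfrac12\}.$$

Under complete randomization this is the difference in means. Put $f_i=(1-\pi)y_i^1+\pi y_i^0-\frac12$. This function takes values in $[-\frac12,\frac12]$ and does not depend on $z_i$. Checking the two values of each $z_i$ gives

$$\Delta(z):=\widehat\psi(z)-\psi(z)=\sum_i s_i(z)w_i(z)f_i(z).\tag{4}$$

Without interference, the variance $\sigma^2$ of $\widehat\psi(Z)$ is $\sum_if_i^2/(n\nu)$ under Bernoulli randomization and $\sum_i(f_i-\bar f)^2/((n-1)\nu)$ under complete randomization. In both cases $\sigma^2\le n/(4\nu(n-1))$.

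**Definition 2.2 (Protocol).** A *protocol* measures the outcomes at $Z^{(0)}=Z$, then at finitely many further allocations $Z^{(1)},\dots,Z^{(N)}$, and reports an interval. It uses $N$ *extra looks*. Its number of *switches* is the sum of the Hamming distances between consecutive allocations. It is *nonadaptive* if the whole sequence is chosen without using any outcomes. It is *valid* if it satisfies (2).

Consecutive allocations may be taken to be distinct, so there are at least as many switches as extra looks.

### 2.2 The steered audit

For each design we specify proposal rates $q(z,z')$ and scores $F(z,z')\in[-1,1]$. Under Bernoulli randomization, a proposal flips one unit:

$$q(z,z^i)=\tfrac12w_i(z),\qquad F(z,z^i)=2s_i(z)f_i(z).$$

Under complete randomization, it swaps a treated unit $i$ with a control $j$. For $z'=z^{ij}$,

$$q(z,z')=\frac1{k(n-k)},\qquad F(z,z')=(1-\pi)\{y_i(z)-y_j(z')\}+\pi\{y_i(z')-y_j(z)\}.$$

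All other rates are zero. In both cases $F(z,z')$ can be computed from looks at $z$ and $z'$, and

$$\mu(z)q(z,z')=\mu(z')q(z',z),\qquad F(z,z')=-F(z',z).\tag{5}$$

Define $V(z)=\sum_{z'}q(z,z')F(z,z')$. Under Bernoulli randomization, $V=\Delta$. Under complete randomization, $\Delta(z)-V(z)$ is the average over treated–control pairs of

$$R_{ij}(z)=(1-\pi)\{y_j(z^{ij})-y_j(z^j)\}+\pi\{y_i(z^i)-y_i(z^{ij})\}.$$

**Definition 2.3 (Steered audit).** Choose a window $[-T_-,T_+]$ and a rate $\rho>0$. Set $X_0=Z$.

1. *Forward path.* Generate $(X_t)_{t\ge0}$ by proposing moves at rates $q$, looking at each proposed allocation, and keeping the move with probability $\max(F,0)$.
2. *Backward path.* Return to $Z$. Independently generate $(X_{-t})_{t\ge0}$ in the same way, keeping each move with probability $\max(-F,0)$.
3. *Retests.* At the times $t_r$ of an independent Poisson process of rate $\rho$, record
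$$D_r=\psi_I(X_{t_r})-\psi_I(Z)$$
for a fresh uniform unit $I$. Under complete randomization, add $R_{ij}(X_{t_r})$ for a fresh uniform treated–control pair of $X_{t_r}$. Restore the allocation afterwards.

Only the part inside the window is carried out, and sums over $r$ refer to that part. The units $I$ are drawn in advance, so all the looks needed for $\psi_I(Z)$ are made before leaving $Z$. The time $t$ is an internal clock of the procedure.

We have $|D_r|\le3$, and $D_r=0$ without interference. Given the path, a retest at time $t$ has mean

$$d_t=\widehat\psi(X_t)-V(X_t)-\psi(Z).\tag{6}$$

The following two properties hold for every population. Their proofs are in Appendix A.

**Proposition 2.4 (Shift identity).** Fix $m>0$. For $u\in[0,m]$, let $P_u$ be the law of the path $(X_{t-u})_{0\le t\le m}$. Then

$$\frac{dP_u}{dP_0}(x)=\exp\Big\{\int_0^uV(x_t)\,dt\Big\}.$$

In particular,

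$$\mathbb E\exp\Big\{\int_0^mV(X_t)\,dt\Big\}=\mathbb E\exp\Big\{-\int_{-m}^0V(X_t)\,dt\Big\}=1.\tag{7}$$

**Proposition 2.5 (Cost).** If $T_\pm\le2\nu$, the audit uses at most $(4+8\rho)(T_-+T_+)$ switches in expectation.

Proposition 2.4 is a fluctuation identity of the kind used in statistical physics [12, 23] and in samplers on discrete spaces [14]. Representing an error as the average of an antisymmetric score is the starting point of Chatterjee's method of exchangeable pairs [9]. Here the score is observable, so the experimenter can actually run the process in the identity.

## 3 Confidence Intervals under Unknown Interference

We first give an interval with an explicit finite-sample length bound, then one that adapts to the variance, and finally one for monotone interference. Full proofs are in Appendix B.

### 3.1 A Hoeffding-style confidence interval

Run the audit with $T_-=T_+=m$ and $\rho=4$. Let $C_n^{\rm Hoeff}=[L_n,U_n]$, where

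$$L_n=\frac1m\Big\{\int_0^m\widehat\psi(X_t)\,dt+\sum_{t_r>0}\log(1-D_r/4)-\gamma\Big\},$$

$$U_n=\frac1m\Big\{\int_{-m}^0\widehat\psi(X_t)\,dt-\sum_{t_r<0}\log(1+D_r/4)+\gamma\Big\}.$$

An interval whose endpoints cross is empty and has length zero.

**Theorem 3.1.** Under Bernoulli or complete randomization, for every $m>0$ and every population,

$$\mathbb P\big(\psi(Z)\in C_n^{\rm Hoeff}\big)\ge1-\alpha.$$

If the population has no interference, then $\mathbb E|C_n^{\rm Hoeff}|\le2\gamma/m+m\sigma^2$. For $m=\sqrt{8\nu\gamma}$ this gives

$$\mathbb E|C_n^{\rm Hoeff}|\le\Big(1+\frac1n\Big)\sqrt{\frac{2\log(2/\alpha)}{n\pi(1-\pi)}}.\tag{8}$$

With this $m$ and $\gamma\le\nu/2$, the expected number of switches is at most $204\sqrt{\nu\gamma}$ for every population.

The bound (8) is on the full length. Up to a factor $1+O(1/n)$, it is the length of the Hoeffding–Serfling interval of [13, Proposition 4.1], whose validity requires no interference.

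*Proof sketch.* Take Bernoulli randomization, so that $V=\widehat\psi-\psi$. By (7) and Markov's inequality, the average of $\widehat\psi-\psi$ along the forward path exceeds $\gamma/m$ with probability at most $\alpha/2$. An overestimate of size $\varepsilon$ is therefore unlikely to persist for longer than $\gamma/\varepsilon$. It can disappear in two ways. Either $\widehat\psi$ falls, which is observed, or $\psi$ rises, which the retests account for. Without interference, $\psi$ is constant and $\widehat\psi$ falls at expected rate at most $\sigma^2$. Each side of the interval then costs $\gamma/m+m\sigma^2/2$. ∎

The interval remains short under moderate interference. Define

$$A_{ij}=\max_z|y_i(z^j)-y_i(z)|,\qquad\Lambda=\frac1n\sum_{i\ne j}A_{ij}.$$

For example, $\Lambda$ is at most the average in-degree of the interference network. It is also bounded, on networks of any density, when outcomes are uniformly Lipschitz in the fraction of treated neighbors.

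**Proposition 3.2.** Under Bernoulli randomization, with $m=\sqrt{8\nu\gamma}$ and $\gamma\le\nu/2$, every population satisfies

$$\mathbb E|C_n^{\rm Hoeff}|\le(1+\alpha+18\pi\Lambda)\sqrt{2\gamma/\nu}.$$

The procedure uses neither $\Lambda$ nor the network.

### 3.2 A variance-adaptive confidence interval

Markov's inequality can be avoided by placing the original allocation at a random position in the window. This adapts the serial Monte Carlo test of Besag and Clifford [6]. Our path is not stationary, but Proposition 2.4 gives the conditional law of that position exactly.

Draw $T_-$ uniformly from $[0,m]$ and put $T_+=m-T_-$. With $H_t=\int_0^t\widehat\psi(X_s)\,ds$, define

$$G(\theta)=\log\frac{\int_{-T_-}^0e^{H_t-\theta t}\,dt}{\int_0^{T_+}e^{H_t-\theta t}\,dt}.$$

This function increases continuously and strictly from $-\infty$ to $\infty$. For $0<\beta<\alpha$, define

$$\kappa=\frac1\rho\Big\{2\sum_r|D_r|+5\log\frac1\beta\Big\},\qquad C_n^{\rm Var}=\Big\{\theta:|G(\theta)|\le\log\Big(\frac2{\alpha-\beta}-1\Big)+\kappa\Big\}.$$

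**Theorem 3.3.** Under Bernoulli or complete randomization:

(a) For all $m,\rho>0$, all $\beta\in(0,\alpha)$ and every population, $\mathbb P(\psi(Z)\in C_n^{\rm Var})\ge1-\alpha$.

(b) Fix $\alpha$. Consider populations without interference for which $\nu\to\infty$ and $\liminf\nu\sigma^2>0$. Suppose that $m/\sqrt\nu\to\infty$, $\beta\to0$ and $\log(1/\beta)/\rho\to0$. Then the endpoints of $C_n^{\rm Var}$ are

$$\widehat\psi(Z)\pm\Phi^{-1}(1-\alpha/2)\,\sigma+o_{\mathbb P}(\sigma),$$

where $\Phi$ is the standard normal distribution function.

By Proposition 2.5, the conditions in (b) can be met with any expected switch budget that exceeds $\sqrt\nu$ by a diverging factor.

The quantity $\sigma^2$ is the true randomization variance. From a single measurement one can generally estimate only bounds on it [2]. The audit does better because it reveals both potential outcomes of the units that it switches.

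*Remark (Exact coverage).* Suppose that $y_i(z)=\tau_iz_i+h_i(z_{-i})$ with arbitrary unknown spillovers $h_i$. Under Bernoulli randomization, $d_t=0$. The proof then shows that omitting the retests and setting $\kappa=\beta=0$ gives coverage of exactly $1-\alpha$ for $n^{-1}\sum_i\tau_i$.

### 3.3 Two looks under monotone interference

Call a population *monotone* if each $y_i^a$ is either nondecreasing in all coordinates or nonincreasing in all coordinates. The direction may depend on $(i,a)$ and need not be known. Herd immunity and competition for a scarce resource are typical motivations.

For such populations, a steered path is needed only in the proof. Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on $[0,1]$, and define the rollout $Z_i(p)=\mathbf 1\{\zeta_i\le p\}$.

**Theorem 3.4 (Chernoff bound for assignment-dependent weights).** Let $g_i:\{0,1\}^n\to[0,1]$ be any functions such that $g_i$ does not depend on $z_i$. Let $0<p<p'<1$ and $\lambda=\operatorname{logit}p'-\operatorname{logit}p$. Write $\underline g_i$ and $\overline g_i$ for the minimum and maximum of $g_i(z)$ over $Z(p)\le z\le Z(p')$. Then

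$$\mathbb E\exp\Big\{\lambda\sum_iZ_i(p)\,\underline g_i-\log(1-p+pe^\lambda)\sum_i\overline g_i\Big\}\le1.$$

Equality holds for constant binary weights, so the constants are those of the classical Chernoff bound.

Take $\lambda=\sqrt{2\log(4/\alpha)/\nu}$ and $\operatorname{logit}p_\pm=\operatorname{logit}\pi\pm\lambda$. Put $Z=Z(\pi)$ and $Z^\pm=Z(p_\pm)$. Measure only $Y_i^-=y_i(Z^-)$ and $Y_i^+=y_i(Z^+)$. No treatment is withdrawn. For $\lambda\le1$, the expected number of units treated between the two looks is $n(p_+-p_-)\le2e\lambda\nu=O(\sqrt{\nu\log(4/\alpha)})$.

Let $S_a$ be the set of units in arm $a$ at both looks. Put $N_1=np_+$, $N_0=n(1-p_-)$ and $b=2\log(4/\alpha)/\lambda$. Define

$$l_a=\frac{\sum_{i\in S_a}\min(Y_i^-,Y_i^+)-b}{N_a},\qquad u_a=1-\frac{\sum_{i\in S_a}\{1-\max(Y_i^-,Y_i^+)\}-b}{N_a}.$$

**Theorem 3.5.** For every monotone population, $C_n^{\rm Mon}=[l_1-u_0,\,u_1-l_0]$ contains $\psi(Z)$ with probability at least $1-\alpha$. Moreover,

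$$\mathbb E|C_n^{\rm Mon}|\le5\lambda+\Omega,\qquad\Omega=\frac1n\sum_{i,a}\big|\mathbb Ey_i^a(Z^+)-\mathbb Ey_i^a(Z^-)\big|.$$

Thus interference enters the length only through the average spillover between the two looks. Each curve $p\mapsto\mathbb Ey_i^a(Z(p))$ has total variation at most one. For fixed $\lambda$, the integral of $\Omega$ over $\operatorname{logit}\pi$ is therefore at most $4\lambda$. So $\Omega\le K\lambda$ outside a set of log-odds of measure at most $4/K$.

## 4 Information-Theoretic Lower Bounds

We return to arbitrary interference. The next theorem shows that the audit's cost is optimal and that adaptivity is necessary to attain it. The law of the initial assignment $Z$ is unrestricted.

**Theorem 4.1.** There is a universal $c>0$ with the following property. Let $\alpha\le1/16$ and $n^{-1/2}\le\ell\le1/320$. Suppose that a valid protocol has expected length at most $\ell$ for every population without interference.

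(a) At the population $y_i\equiv1/2$, its expected number of extra looks is at least
$$c\min\{n,\ \log(1/\alpha)/\ell\}.$$

(b) If it is nonadaptive, its expected number of switches is at least
$$c\min\{n,\ \log(1/\alpha)/\ell^2\}.$$

The proof is in Appendix C. For $\ell\asymp\sqrt{\gamma/\nu}$, part (a) matches Theorem 3.1. Part (b) is matched by measuring $\psi_I(Z)$ for $\lceil8\gamma/\ell^2\rceil$ random units and applying Hoeffding's inequality. Together these statements establish (3).

The construction for (b) divides the allocations into cells. Inside each cell the population behaves exactly as if there were no interference, but the unobserved potential outcomes are biased by order $\ell$. A nonadaptive schedule needs order $\ell^{-2}$ switches to leave its cell. The cells are built by correlated sampling [15, 17], and the square-root effect is related to Raz's counterexample to strong parallel repetition [18].

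## 5 Discussion

When bounded outcomes can be measured repeatedly, validity under arbitrary interference is compatible with the no-interference length (1). The cost is about the square root of the number of treated units.

Other work allows unknown interference with a single measurement. Rosenbaum [19] obtains rank-based inferences, and Choi [10] bounds attributable effects under a monotonicity condition. Basse and Airoldi [4] prove impossibility results for the effect of treating everyone. Our estimand is the direct effect at the realized allocation, and our intervals do not address that global effect.

Sums such as (4) also arise as leave-one-out errors in learning theory. Exponential bounds are known under uniform stability [8] and, through forward and reverse martingales, for averages over nested samples [1]. Theorem 3.4 needs no uniform stability bound.

The main limitation is Assumption 2.1. The audit suits systems that can be reset and rerun, such as allocation algorithms and simulators. The two-look interval is closer to a field rollout, but it also excludes drift. We do not know how much measurement noise or carryover the square-root cost can tolerate. We have not optimized the constants in the switch counts.

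## A Properties of the audit

Replacing every $y_i$ by $1-y_i$ negates $\psi$, $\widehat\psi$, $F$ and the retests, and exchanges the forward and backward paths. We call this *mirroring*. It transfers statements about $t\ge0$ to $t\le0$.

### A.1 Proof of Proposition 2.4

Put $r^\pm(z,z')=q(z,z')\max\{\pm F(z,z'),0\}$ and $r^\pm(z)=\sum_{z'}r^\pm(z,z')$. By (5),

$$\mu(z')r^-(z',z)=\mu(z)r^+(z,z'),\qquad r^+(z)-r^-(z)=V(z).$$

Consider a path $x$ on $[0,m]$ with successive states $v_0,\dots,v_J$ that is in state $v_j$ at time $u$. Use counting measure on state sequences and Lebesgue measure on jump times. The density of $x$ under $P_u$ is

$$\mu(v_j)\prod_{h\le j}r^-(v_h,v_{h-1})\prod_{h>j}r^+(v_{h-1},v_h)\,\exp\Big\{-\int_0^ur^-(x_t)\,dt-\int_u^mr^+(x_t)\,dt\Big\}.$$

By the two relations above, this equals

$$\mu(v_0)\prod_{h=1}^Jr^+(v_{h-1},v_h)\,\exp\Big\{-\int_0^mr^+(x_t)\,dt\Big\}\exp\Big\{\int_0^uV(x_t)\,dt\Big\}.$$

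The expression before the last factor is the density under $P_0$. Integrating $dP_m/dP_0$ under $P_0$, and its reciprocal under $P_m$, gives (7). ∎

### A.2 Proof of Proposition 2.5

Under Bernoulli randomization, give each unit independent "off" and "on" Poisson clocks with rates $1/(2n\pi)$ and $1/(2n(1-\pi))$. A ring is a proposal if it would change the unit's current status.

Let $B_i^1$ indicate that $Z_i=1$ or the on-clock has rung by time $2\nu$. Let $B_i^0$ indicate that $Z_i=0$ or the off-clock has rung by then. Their means are at most $\pi+\nu/n$ and $1-\pi+\nu/n$. For $0\le t\le2\nu$,

$$w_i(X_t)\le W_i:=\frac{B_i^1}{n\pi}+\frac{B_i^0}{n(1-\pi)},\qquad\mathbb EW_i\le\frac3n,\tag{9}$$

and the $W_i$ are independent. The mean proposal rate is therefore at most $3/2$. A proposal costs at most two switches, counting its eventual reversal.

Under complete randomization, proposals arrive at rate one and cost at most four switches each.

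A retest costs two switches to visit the neighbor of $X_{t_r}$ and two to visit the neighbor of $Z$. Measuring $R_{ij}$ costs four more. Adding these costs over the window proves the claim. ∎

### A.3 The path without interference

**Lemma A.1.** Without interference, $t\mapsto\widehat\psi(X_t)$ is nonincreasing on $\mathbb R$. For every $t$,

$$\mathbb E|\widehat\psi(Z)-\widehat\psi(X_t)|\le\sigma^2|t|,\tag{10}$$

$$\mathbb E|\widehat\psi(Z)-\widehat\psi(X_t)-\sigma^2t|\le\frac{2|t|}{\nu^{3/2}}+\frac{t^2}{\nu^2}+\frac{\sqrt{|t|}}\nu.\tag{11}$$

*Proof.* By mirroring, take $t\ge0$. The $f_i$ are constants, and the score of a swap is $f_i-f_j$. By (4), an accepted flip lowers $\widehat\psi$ by $|f_i|/\nu$, and an accepted swap lowers it by $(f_i-f_j)/\nu$. Hence

$$\widehat\psi(Z)-\widehat\psi(X_t)=\int_0^t\Gamma(X_s)\,ds+M_t,$$

where $M$ is a mean-zero martingale and, for the two designs respectively,

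$$\Gamma(z)=\frac1\nu\sum_iw_i(z)\,(s_i(z)f_i)_+^2,\qquad\Gamma(z)=\frac1{\nu k(n-k)}\sum_{z_i=1,\,z_j=0}(f_i-f_j)_+^2.\tag{12}$$

Averaging over $Z$ gives $\mathbb E\Gamma(Z)=\sigma^2$ in both cases.

An accepted flip sets one term of the first sum to zero. An accepted swap lowers one entry in the list of treated values and raises one in the list of control values. It therefore increases no term of the second sum and changes fewer than $n$ terms. Since $w_i\le1/\nu$ and $k(n-k)=n\nu$, every jump decreases $\Gamma$ by an amount in $[0,\nu^{-2}]$. In particular $\Gamma(X_s)\le\Gamma(Z)$, which proves (10).

The expected number of jumps by time $t$ is at most $t$. For swaps the total rate is at most one. For flips it is nonincreasing, with initial mean $n^{-1}\sum_i|f_i|\le1/2$. It follows that

$$\mathbb E|\Gamma(X_s)-\Gamma(Z)|\le s/\nu^2,\qquad\mathbb EM_t^2\le t/\nu^2.$$

Finally, $\operatorname{Var}\Gamma(Z)\le2\nu^{-3}$. Under Bernoulli randomization this follows from independence and $\mathbb Ew_i(Z)^2=1/(n\nu)$. Under complete randomization, expose the $k\le2\nu$ treated units one at a time. Any swap changes $\Gamma$ by at most $\nu^{-2}$, so each Doob martingale increment is at most $\nu^{-2}$ in absolute value. These three bounds give (11). ∎

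## B Proofs for the confidence intervals

Given the path and the window, the retests form a marked Poisson process. For a subinterval $\mathcal T$ of the window and a bounded $\varphi\ge0$,

$$\mathbb E\Big[\prod_{t_r\in\mathcal T}\varphi(D_r)\,\Big|\,X,T_\pm\Big]=\exp\Big\{\rho\int_{\mathcal T}\big(\mathbb E[\varphi(D(t))\mid X]-1\big)\,dt\Big\},\tag{13}$$

where $D(t)$ denotes a retest at time $t$. For affine $\varphi$ this is the Poisson estimator of [5].

### B.1 Proof of Theorem 3.1

Apply (13) with $\varphi(x)=1-x/4$ and $\rho=4$. Then (6) and (7) give

$$\mathbb Ee^{m(L_n-\psi(Z))}=\frac\alpha2\,\mathbb E\exp\int_0^m\{\widehat\psi(X_t)-\psi(Z)-d_t\}\,dt=\frac\alpha2.\tag{14}$$

By Markov's inequality, $\mathbb P(L_n>\psi(Z))\le\alpha/2$. Mirroring gives the same bound for $\mathbb P(U_n<\psi(Z))$.

Without interference all retests vanish, so

$$U_n-L_n=\frac{2\gamma}m+\frac1m\int_0^m\{\widehat\psi(X_{-t})-\widehat\psi(X_t)\}\,dt.$$

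By Lemma A.1 this is positive, with mean at most $2\gamma/m+m\sigma^2$. Substituting $m=\sqrt{8\nu\gamma}$ and $\sigma^2\le n/(4\nu(n-1))$ gives (8). If $\gamma\le\nu/2$, then $m\le2\nu$, and Proposition 2.5 bounds the cost by $72m\le204\sqrt{\nu\gamma}$. ∎

### B.2 Proof of Proposition 3.2

**Step 1: Drift of the error.** On the forward path, unit $j$ flips at rate $w_j(s_jf_j)_+\le w_j/2$. For $i\ne j$, the flip changes each of $f_i$ and $(s_if_i)_+^2$ by at most $A_{ij}$. By (9), for $t\le m\le2\nu$,

$$\frac12\sum_{i\ne j}A_{ij}\,\mathbb E[w_i(X_t)w_j(X_t)]\le B:=\frac{9\Lambda}{2n}.$$

Define $\Gamma$ by the first formula in (12), with $f_i=f_i(z)$. The flipped unit's own term in $\Delta$ contributes drift $-\Gamma$, and its own term in $\Gamma$ falls to zero. Therefore

$$-\frac d{dt}\mathbb E\Delta(X_t)\le\mathbb E\Gamma(X_t)+B,\qquad\frac d{dt}\mathbb E\Gamma(X_t)\le\frac B\nu.$$

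Since $f_i(Z)$ is independent of $Z_i$, we have $\mathbb E\Delta(Z)=0$ and $\mathbb E\Gamma(Z)\le1/(4\nu)$. Integrating gives

$$-\frac1m\int_0^m\mathbb E\Delta(X_t)\,dt\le\frac m{8\nu}+B\Big(\frac m2+\frac{m^2}{6\nu}\Big)\le\frac m{8\nu}+\frac{15\Lambda m}{4n}.$$

**Step 2: Retests.** Here $|D(t)|\le2$. By (9), unit $j$ flips at most $3t/(2n)$ times in expectation by time $t$. Each flip leaves $\psi_j$ unchanged and changes $\psi_i$ by at most $2A_{ij}$. Thus $\mathbb ED(t)^2\le2\,\mathbb E|D(t)|\le6\Lambda t/n$.

Use $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, and put $\varepsilon=\sqrt{\gamma/(2\nu)}$. Then

$$\mathbb E[\psi(Z)-L_n]\le\frac\gamma m+\frac1m\int_0^m\Big\{\frac14\mathbb ED(t)^2-\mathbb E\Delta(X_t)\Big\}dt\le\frac\gamma m+\frac m{8\nu}+\frac{9\Lambda m}{2n}\le(1+18\pi\Lambda)\varepsilon.$$

**Step 3: Positive parts.** By (14) and $x_+\le e^{mx}/(em)$, we have $\mathbb E(L_n-\psi(Z))_+\le\alpha/(2em)\le\alpha\varepsilon$. Hence $\mathbb E(\psi(Z)-L_n)_+\le(1+\alpha+18\pi\Lambda)\varepsilon$. Adding the mirrored bound for $(U_n-\psi(Z))_+$ completes the proof. ∎

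### B.3 Proof of Theorem 3.3

**Step 1: An exact pivot.** Condition on the shifted path $x=(X_{t-T_-})_{0\le t\le m}$. By Proposition 2.4 and Bayes' rule, $T_-$ has conditional density proportional to $u\mapsto\exp\int_0^uV(x_t)\,dt$ on $[0,m]$. Its conditional distribution function, evaluated at $T_-$, is uniform. The logit of that value is

$$G^*=\log\frac{\int_{-T_-}^0\exp\{\int_0^tV(X_s)\,ds\}\,dt}{\int_0^{T_+}\exp\{\int_0^tV(X_s)\,ds\}\,dt}.$$

So $G^*$ is standard logistic, and $|G^*|$ exceeds $\log(2/(\alpha-\beta)-1)$ with probability $\alpha-\beta$.

**Step 2: The unobserved part.** By (6), $\int_0^tV(X_s)\,ds=H_t-\psi(Z)t-\int_0^td_s\,ds$. Therefore

$$|G(\psi(Z))-G^*|\le\int_{-T_-}^{T_+}|d_t|\,dt.$$

For $|x|\le3$ we have $1-e^{-|x|/3}\ge|x|/5$. Applying (13) with $\varphi(x)=e^{-|x|/3}$ gives

$$\mathbb E\exp\Big\{\frac\rho5\int_{-T_-}^{T_+}|d_t|\,dt-\frac13\sum_r|D_r|\Big\}\le1.$$

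Thus $\int|d_t|\,dt\le\kappa$ with probability at least $1-\beta$. A union bound with Step 1 proves (a).

**Step 3: The Gaussian limit.** Under the conditions of (b), $\sigma\asymp\nu^{-1/2}$, $\kappa\to0$, and $\sigma T_\pm\to\infty$ in probability. Define

$$K_n(x)=\{\widehat\psi(Z)-\widehat\psi(X_{x/\sigma})\}/\sigma.$$

By Lemma A.1, $K_n$ is nondecreasing and $K_n(x)\to x$ in probability for each $x$. Fix $v\in\mathbb R$. With $\theta=\widehat\psi(Z)+\sigma v$ and $t=x/\sigma$,

$$H_t-\theta t=-\int_0^xK_n(s)\,ds-vx.$$

Realize the experiments on a common probability space. Every subsequence has a further subsequence along which, almost surely, $\sigma T_\pm\to\infty$ and $K_n(x)\to x$ for all rational $x$. By monotonicity this convergence is locally uniform. Eventually $K_n\ge|v|+1$ to the right of $|v|+2$, and $K_n\le-|v|-1$ to the left of $-|v|-2$. The integrands in $G$ are then dominated by a constant multiple of $e^{-|x|}$. Dominated convergence gives

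$$G(\widehat\psi(Z)+\sigma v)\ \xrightarrow{\ \mathbb P\ }\ \log\frac{\int_{-\infty}^0e^{-x^2/2-vx}\,dx}{\int_0^\infty e^{-x^2/2-vx}\,dx}=\operatorname{logit}\Phi(v).$$

The threshold defining $C_n^{\rm Var}$ tends to $\operatorname{logit}(1-\alpha/2)$. Since $G$ and its limit are strictly increasing, the endpoints converge as claimed. ∎

### B.4 Proof of Theorem 3.4

We construct an auxiliary process $(X_t)_{p\le t\le p'}$ with $X_p=Z(p)$. Give each untreated unit an independent Poisson clock of intensity $1/(1-t)$ on $(p,1)$. Its first ring has the law of $\zeta_i$ given $\zeta_i>p$, so we identify the two. When the clock of a currently untreated unit $i$ rings, treat it with probability $1-g_i(X_{t-})$. Then $Z(p)\le X_t\le Z(p')$.

Put

$$V_t(z)=\sum_ig_i(z)\frac{z_i-t}{t(1-t)},\qquad h_t(z)=\mathbb E\Big[\mathbf 1\{X_t=z\}\exp\int_p^tV_s(X_s)\,ds\Big].$$

Since $g_i(z^i)=g_i(z)$, the Feynman–Kac forward equation is

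$$\dot h_t(z)=V_t(z)h_t(z)+\sum_{i:z_i=1}\frac{1-g_i(z)}{1-t}h_t(z^i)-\sum_{i:z_i=0}\frac{1-g_i(z)}{1-t}h_t(z).$$

Let $\mu_t$ be the product Bernoulli$(t)$ law. If $z_i=1$, then $\mu_t(z^i)=\mu_t(z)(1-t)/t$. Substituting $\mu_t$ on the right cancels every $g_i$ and leaves

$$\mu_t(z)\sum_i\Big(\frac{z_i}t-\frac{1-z_i}{1-t}\Big)=\dot\mu_t(z).$$

As $h_p=\mu_p$, uniqueness for linear differential equations gives $h_t=\mu_t$. Summing over $z$ shows that $\mathbb E\exp\int_p^{p'}V_t(X_t)\,dt=1$.

Finally,

$$V_t(X_t)\ge\frac1{t(1-t)}\sum_iZ_i(p)\underline g_i-\frac1{1-t}\sum_i\overline g_i.$$

Over $[p,p']$, the two coefficients integrate to $\lambda$ and to $\log\frac{1-p}{1-p'}=\log(1-p+pe^\lambda)$. ∎

### B.5 Proof of Theorem 3.5

**Step 1: Coverage.** Comparing the two integrals just computed shows that $\log(1-p+pe^\lambda)\le p'\lambda$. Suppose that each $g_i$ is monotone. Apply Theorem 3.4 on $[p_-,\pi]$ to the nondecreasing $g_i$, replacing the others by zero. Apply it on $[\pi,p_+]$ to the remaining $g_i$. In both applications, $\overline g_i=g_i(Z)$ for the functions retained. Since $Z^-\le Z$, the Cauchy–Schwarz inequality gives

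$$\mathbb E\exp\Big\{\frac\lambda2\Big(\sum_{i\in S_1}\min\{g_i(Z^-),g_i(Z^+)\}-\frac{N_1}n\sum_ig_i(Z)\Big)\Big\}\le1.\tag{15}$$

Exchanging the treatment labels gives the same bound with $S_0$ and $N_0$.

For each arm $a$, take $g_i=y_i^a$ and then $g_i=1-y_i^a$. Markov's inequality shows that each of the four bounds in

$$l_a\le\frac1n\sum_iy_i^a(Z)\le u_a,\qquad a\in\{0,1\},$$

fails with probability at most $e^{-\lambda b/2}=\alpha/4$.

**Step 2: Length.** We have

$$u_a-l_a=\Big(1-\frac{|S_a|}{N_a}\Big)+\frac{2b}{N_a}+\frac1{N_a}\sum_{i\in S_a}|Y_i^+-Y_i^-|.$$

Sum over $a$ and take expectations. By $1-x\le-\log x$, the first terms contribute at most

$$\log\frac{p_+}{p_-}+\log\frac{1-p_-}{1-p_+}=2\lambda.$$

The second terms contribute at most $2b/\nu=2\lambda$. The third contribute at most $\Omega$, because $y_i^a(Z^+)-y_i^a(Z^-)$ has constant sign and is independent of $\zeta_i$.

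The negative part of $u_a-l_a$ is at most $(|S_a|-N_a)_+/N_a$. Taking $g_i\equiv1$ in (15) gives $\mathbb E(|S_a|-N_a)_+\le2/(e\lambda)$. Passing to positive parts therefore adds at most $2/(e\lambda\nu)\le\lambda$. ∎

## C Proofs of the lower bounds

We call all of the protocol's randomness, including $Z$, its *seed*. Validity for each population implies validity when the population is drawn independently of the seed.

### C.1 Proof of Theorem 4.1(a)

Let $M$ be the expected number of extra looks at $y_i\equiv1/2$. We may assume $M\le n/8$. At this population, Markov's inequality and validity show that

$$N\le4M,\qquad|C_n|\le4\ell,\qquad0\in C_n$$

hold together with probability at least $7/16$. Fix a seed for which they hold.

Mark each allocation independently with probability $\delta=18\ell$, and set

$$y_i(z)=\tfrac12+\tfrac12s_i(z)\mathbf 1\{z\text{ is marked}\}.$$

With probability at least $(1-\delta)^{4M+1}\ge e^{-2\delta(4M+1)}$, no allocation visited in the original run is marked. The protocol then makes the same run and reports the same interval, which lies in $[-4\ell,4\ell]$.

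On this event, $2n\psi(Z)$ is the number of marked neighbors of $Z$. At least $n/2$ neighbors were not visited, so this number is conditionally binomial with mean at least $9n\ell$. A binomial variable is at least the floor of its mean with probability at least $1/2$. Since $n\ell\ge1$, we get $\psi(Z)>4\ell$ with conditional probability at least $1/2$. Hence

$$\alpha\ge\tfrac7{32}e^{-36\ell(4M+1)}\ge\tfrac18e^{-144\ell M}.$$

For $\alpha\le1/16$, this gives $M\ge\log(1/\alpha)/(576\ell)$. ∎

### C.2 Proof of Theorem 4.1(b)

Let $M$ be eight times the expected number of switches. We may assume $M\le n/2$. Call a seed *short* if its schedule has at most $M$ switches. A seed is short with probability at least $7/8$. Put $\delta=52\ell$ and $x=\delta\sqrt M$.

**Step 1: A random population.** A table $\xi\in\{-1,1\}^{[n]\times\{0,1\}}$ defines a population without interference through

$$y_i^1=\frac{1+\xi_{i1}}2,\qquad y_i^0=\frac{1-\xi_{i0}}2.$$

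Its effect is $\psi_\xi=(2n)^{-1}\sum_{i,a}\xi_{ia}$. Let $Q_z$ be the law with independent entries under which each $\xi_{i,z_i}$ has mean zero and each $\xi_{i,1-z_i}$ has mean $\delta$.

Draw an i.i.d. sequence of pairs $(\xi,u)$, uniform on the product of the set of tables and $[0,1]$. For each $z$, let $\xi(z)$ be the table in the first pair with $u\le Q_z(\xi)$. Define a population whose outcomes at $z$ are those prescribed by $\xi(z)$.

For any set $\mathcal A$ of allocations, consider the first pair with $u\le\max_{z\in\mathcal A}Q_z(\xi)$. If it also satisfies $u\le\min_{z\in\mathcal A}Q_z(\xi)$, then every $z\in\mathcal A$ selects it. Thus, for each table $\xi$,

$$\mathbb P\big(\xi(z)=\xi\text{ for all }z\in\mathcal A\big)\ge\frac{\min_{z\in\mathcal A}Q_z(\xi)}{\sum_{\xi'}\max_{z\in\mathcal A}Q_z(\xi')}.\tag{16}$$

**Step 2: Tables on which the interval misses.** For a given seed, let $J$ be the set of units ever switched. Let $Q^*$ agree with $Q_Z$ on units outside $J$ and be uniform on units in $J$. Write $\mathbb P^*$ for the joint law of the seed and $\xi\sim Q^*$. Let $C(\xi)$ be the interval reported on the population defined by $\xi$.

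For a uniform table, each of the following events has probability at most $1/8$: the seed is not short, $|C(\xi)|>8\ell$, and $\psi_\xi>2\ell$. The last bound is Chebyshev's inequality with variance $1/(2n)\le\ell^2/2$. Noncoverage has probability at most $1/16$. So with probability at least $9/16$, the seed is short and $\sup C(\xi)\le10\ell$.

The same holds under $\mathbb P^*$, because all revealed entries are uniform under $Q^*$. For a short seed, $|J|\le n/2$, so under $Q^*$ the effect $\psi_\xi$ has mean at least $\delta/4=13\ell$ and variance at most $\ell^2/2$. It exceeds $10\ell$ with probability at least $17/18$. Therefore

$$\mathbb P^*(\mathcal G)\ge\tfrac12,\qquad\mathcal G=\{\text{the seed is short and }\psi_\xi\notin C(\xi)\}.$$

**Step 3: The schedule stays in one cell.** Fix a short seed and define

$$\Xi=\max_t\Big|\sum_{i\in J}\xi_{i,\,1-Z_i^{(t)}}\Big|.$$

For each allocation $z$ in the schedule,

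$$e^{-\delta\Xi-x^2}\le\frac{Q_z(\xi)}{Q^*(\xi)}=\prod_{i\in J}(1+\delta\xi_{i,1-z_i})\le e^{\delta\Xi}.$$

Index the looks by their cumulative switch counts $\tau\in[0,M]$. Under $Q^*$, the difference of the sums at $\tau$ and $\tau'$ is a sum of at most $2|\tau-\tau'|$ independent signs. In the metric $\sqrt{2|\tau-\tau'|}$, the covering number at radius $r$ is at most $1+2M/r^2$. The initial sum has mean absolute value at most $\sqrt M$. Dudley's entropy bound [7, Chapter 13] therefore gives $\mathbb E_{Q^*}\Xi\le C_0\sqrt M$ for a universal $C_0$.

The variable $\Xi$ depends on at most $M$ independent units, each of which can change it by at most $2$. The bounded-differences bound on the moment generating function [7, Chapter 6] gives

$$\mathbb E_{Q^*}e^{\delta\Xi}\le e^{C_0x+x^2/2}.$$

Let $\mathcal A$ consist of the schedule and all $n$ neighbors of $Z$. Since $(1+\delta)/(1-\delta)\le\sqrt2$, each ratio $Q_{Z^i}/Q_Z$ lies in $[1/\sqrt2,\sqrt2]$. The right side of (16) is therefore at least

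$$\tfrac12\,Q^*(\xi)\exp\{-\delta\Xi-C_0x-\tfrac32x^2\}.$$

**Step 4: Conclusion.** If $\xi(z)=\xi$ throughout $\mathcal A$, the protocol reports $C(\xi)$ and its estimand is $\psi(Z)=\psi_\xi$. These events are disjoint for different $\xi$. Sum over the seeds and tables in $\mathcal G$, and apply Jensen's inequality with $\mathbb E^*[\Xi\mid\mathcal G]\le2C_0\sqrt M$. This gives

$$\alpha\ge\tfrac12e^{-C_0x-3x^2/2}\,\mathbb E^*\big[\mathbf 1_{\mathcal G}e^{-\delta\Xi}\big]\ge\tfrac14e^{-3C_0x-3x^2/2}.$$

For $\alpha\le1/16$, it follows that $3C_0x+\frac32x^2\ge\frac12\log(1/\alpha)\ge\log4$. Hence $x^2\ge c'\log(1/\alpha)$ for a universal $c'>0$. Since $x^2=52^2\ell^2M$, the claim follows. ∎
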